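# Efficient Estimation of Average Treatment Effects with Proxies and an Arbitrary Sieve: The $N^{2/5}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In proximal causal inference, a parametric bridge function and the average treatment effect (ATE) can be estimated efficiently by two-step GMM with a growing number $K$ of sieve moments. Existing theory bounds the basis functions so that the weighting matrix is consistent, which excludes even power series in Gaussian covariates. We ask how many moments can be used when nothing is assumed about the size or conditioning of the basis. Under regularity conditions on the model, we show that the estimator is efficient for every sieve with $K=o(N^{2/5})$ and approximation error $o(K^{-1/2})$. Both conditions are sharp. If the sieve may depend on the observed instruments, the sharp threshold is $N^{1/3}$. If the residual is conditionally symmetric, $K\log K=o(N^{1/2})$ suffices and no approximation rate is needed. In each case the usual standard error is valid, although the weighting matrix may be inconsistent.

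## 1 Introduction

Proxies for an unmeasured confounder identify the ATE through an outcome bridge function, which solves a conditional moment restriction (Miao et al., 2018; Cui et al., 2024). Ai and Shan (2025) replace this restriction by $K$ sieve moments and estimate the bridge function and the ATE jointly by the generalized method of moments (GMM). They prove efficiency when $\zeta(K)^2K/N\to0$, where $\zeta(K)$ is the supremum norm of the normalized basis. For power series on a compact set, this requires $K=o(N^{1/3})$. Their simulations, however, use power series in unbounded covariates, for which $\zeta(K)=\infty$, and the estimator performs well. This raises a question: how many moments can the estimator use if the basis is left unrestricted?

The condition on $\zeta(K)$ goes back to Donald et al. (2003). Koenker and Machado (1999) obtain the rate $K^3/N\to0$ in a linear model under conditions on the instruments. Work on many weak moments, including weak proxies, also relies on a consistent estimate of the moment covariance matrix (Newey and Windmeijer, 2009; Wang et al., 2025). The closest work that avoids this is Boot and Ligtenberg (2025). They use sign symmetry to study test statistics at the true parameter, rather than the two-step estimator.

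For two-stage least squares, a basis-free analysis is easy, because the estimator involves a projection of rank at most $K$ that does not depend on the residuals. Optimal weighting is harder. An observation that the sieve can isolate receives the reciprocal of its own squared residual as a weight, and this weight typically has infinite mean.

We show that: (i) the estimator is efficient for every fixed sieve with $K=o(N^{2/5})$ and approximation error $o(K^{-1/2})$; (ii) the exponent becomes $1/3$ for sieves built from the observed instruments, and $1/2$, up to a logarithm, for symmetric residuals; and (iii) the exponents $2/5$ and $1/3$ and the approximation condition cannot be improved. In place of conditions on the basis, we assume that the residual does not concentrate at zero.

Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, Section 5 concerns implementation, and Section 6 treats the simulation design of Ai and Shan. Section 7 concludes. All proofs are in the Supplement.

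## 2 Basic framework

We observe $N$ independent copies of $O=(A,Y,W,X,Z)$. Here $A$ is a binary treatment, $Y=Y(A)$ is the outcome, $X$ contains covariates, and $W$ and $Z$ are proxies for an unmeasured confounder $U$. Write $V=(Z,A,X)$ and $\tau_0=E\{Y(1)-Y(0)\}$. For a bridge model $h$ indexed by $\gamma\in\Gamma\subset\mathbb R^p$, let
$$\varepsilon(\gamma)=Y-h(W,A,X;\gamma),\qquad \Delta(\gamma)=h(W,1,X;\gamma)-h(W,0,X;\gamma).$$

**Assumption 1.** (i) $Y(a)\perp A\mid U,X$, and $\mathrm{pr}(A=1\mid U,X)$ is bounded away from 0 and 1. (ii) $Z\perp Y\mid A,U,X$ and $W\perp(A,Z)\mid U,X$. (iii) $Z$ is complete for $U$ given $(A,X)$. (iv) $E\{\varepsilon(\gamma_0)\mid V\}=0$.

These conditions give $\tau_0=E\Delta(\gamma_0)$. Our positive results use only this identity and (iv). We omit the argument $\gamma_0$, suppose that $0<\sigma^2(V)=E(\varepsilon^2\mid V)<\infty$, and define
$$m=\frac{E(\nabla h\mid V)}{\sigma^2},\qquad R=\frac{E\{\varepsilon(\Delta-\tau_0)\mid V\}}{\sigma^2},\qquad \mathcal I=E(\sigma^2mm^\top).$$
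The efficient influence functions of $\gamma_0$ and $\tau_0$ in the conditional moment model are
$$\psi_1=\mathcal I^{-1}m\varepsilon,\qquad \psi_2=\Delta-\tau_0-R\varepsilon+E(\nabla\Delta+R\nabla h)^\top\psi_1$$
(Chamberlain, 1987; Brown and Newey, 1998; Ai and Shan, 2025). The efficiency bound for the ATE is $v_\tau=E\psi_2^2$.

## 3 Estimation

Let $u_K(v)$ be any vector of $K\ge2$ real measurable functions, possibly changing with $N$. We call the sieve *fixed* if these functions are nonrandom, and *design-dependent* if they may depend on the design $(V_1,\dots,V_N)$.

Given an initial estimator $(\check\gamma,\check\tau)$, define for $x,y\in\mathbb R^N$
$$\langle x,y\rangle=\Big\{\sum_ix_iu_K(V_i)\Big\}^\top\Big\{\sum_i\varepsilon_i(\check\gamma)^2u_K(V_i)u_K(V_i)^\top\Big\}^{+}\Big\{\sum_iy_iu_K(V_i)\Big\},$$
where $+$ denotes the Moore–Penrose inverse. Put $\check x_i=\varepsilon_i(\check\gamma)\{\Delta_i(\check\gamma)-\check\tau\}$. The estimator is
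$$\hat\gamma=\arg\min_{\gamma\in\Gamma}\langle\varepsilon(\gamma),\varepsilon(\gamma)\rangle,\qquad \hat\tau=\frac1N\sum_i\Delta_i(\hat\gamma)-\frac1N\langle\check x,\varepsilon(\hat\gamma)\rangle.\tag{1}$$
By block inversion, (1) is the optimally weighted GMM estimator of Ai and Shan, based on the moments $\varepsilon(\gamma)u_K(V)$ and $\tau-\Delta(\gamma)$. This form remains defined when their joint covariance matrix is singular. The usual GMM variance estimator is
$$\hat v_\tau=\frac1N\sum_i\{\Delta_i(\check\gamma)-\check\tau\}^2-\frac1N\langle\check x,\check x\rangle+\hat c^\top\hat{\mathcal I}^{-1}\hat c,$$
where $N\hat{\mathcal I}_{jk}=\langle\partial_jh(\hat\gamma),\partial_kh(\hat\gamma)\rangle$ and $N\hat c_j=\sum_i\partial_j\Delta_i(\hat\gamma)+\langle\partial_jh(\hat\gamma),\check x\rangle$.

## 4 Large-sample properties

Let $e=\varepsilon/\sigma(V)$ be the standardized residual.

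**Assumption 2.** There are a random variable $\beta\ge1+e^2$, possibly unobserved, and a constant $C$ such that
$$E\{\beta^21(|e|\le t)\mid V\}\le C\min(t,1)\quad\text{for all }t>0.$$

For example, $\beta=1+e^2$ works if $e$ has a bounded conditional density and a bounded conditional fourth moment. In Appendix A, derivatives of the moment functions are bounded by $\sigma(V)\omega(V)\beta$ for some function $\omega\ge1$. Let $\omega_N\ge1$ be constants with $\max_i\omega(V_i)=O_p(\omega_N)$. When $\omega$ is bounded we take $\omega_N=1$, and the rates quoted in the Introduction refer to this case.

For a function $f$, put
$$\mathrm{dist}_N(f)^2=\min_\alpha\frac1N\sum_i\sigma^2(V_i)\{f(V_i)-u_K(V_i)^\top\alpha\}^2.$$

**Assumption 3.** For some $\delta_N\to0$, $\mathrm{dist}_N(f)=O_p(\delta_N)$ when $f$ is $R$ or a component of $m$.

For a fixed sieve, approximation at rate $\delta_N$ in $L^2(\sigma^2dP)$ suffices. The basis functions need not be bounded or have any moments.

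**Theorem 1.** *Let Assumptions 1–3 and the conditions in Appendix A hold, together with one of the following:*

1. *the sieve is fixed, $\omega_N^2K^{5/2}/N\to0$ and $K\delta_N^2\to0$;*
2. *the sieve is design-dependent, $\omega_N^2K^{3}/N\to0$ and $K\delta_N^2\to0$;*
3. *the sieve is of either kind, $\varepsilon$ is symmetric about zero given $V$, and $\omega_N^2(K\log K)^2/N\to0$.*

*Then*
$$\sqrt N(\hat\gamma-\gamma_0)=\frac1{\sqrt N}\sum_i\psi_1(O_i)+o_p(1),\qquad \sqrt N(\hat\tau-\tau_0)=\frac1{\sqrt N}\sum_i\psi_2(O_i)+o_p(1).$$
*Moreover, $\hat{\mathcal I}\to_p\mathcal I$ and $\hat v_\tau\to_pv_\tau$.*

Thus the estimator is efficient, and the Wald interval is valid whenever $v_\tau>0$. The next theorem shows that the conditions in cases 1 and 2 are exact, with no logarithmic gap. Write
$$\mathcal R_N=\sqrt N(\hat\tau-\tau_0)-N^{-1/2}\sum_i\psi_2(O_i).$$

**Theorem 2.** *There is a single distribution, with a linear bridge function, bounded variables and constant $\omega$, that satisfies Assumptions 1 and 2 and the conditions in Appendix A and has the following properties. Let $K=o(N^{1/2})$, and use any $\sqrt N$-consistent initial estimator.*

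1. *If $\liminf K^{5/2}/N>0$, there are fixed sieves of dimension at most $K$, with zero approximation error, such that $\liminf\mathrm{pr}(|\mathcal R_N|\ge cK^{5/4}/\sqrt N)>0$ for some $c>0$.*
2. *If $\liminf K^{3}/N>0$, the same holds for design-dependent sieves, with $K^{3/2}$ in place of $K^{5/4}$.*
3. *If $K=o(N^{2/5})$, $\delta_N\to0$ and $\liminf K\delta_N^2>0$, there are fixed sieves of dimension $K$ satisfying Assumption 3 for which $\mathcal R_N/(\sqrt K\delta_N)$ converges in probability to a nonzero constant.*

In particular, once $K/N^{2/5}\to\infty$, the estimator can fail to be $\sqrt N$-consistent even though the sieve contains the efficient instrument.

**Remark 1.** The exponents can be understood as follows. At most $O_p(K)$ observations have high leverage. The smallest residual among them can be of order $1/K$, while the fitted moment noise has norm of order $K^{1/2}$. A design-dependent sieve can concentrate this noise on that one observation, which gives an error $K^{3/2}$ in the score. A fixed sieve cannot control how many high-leverage observations the sample contains. That number fluctuates on the scale $K^{1/2}$, which spreads the noise over $K^{1/2}$ directions and saves a factor $K^{1/4}$. Lemma S4 proves this saving for every fixed sieve.

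**Remark 2.** For splines with $\zeta(K)=O(\sqrt K)$, the existing condition already allows $K=o(N^{1/2})$ and needs no approximation rate, so Theorem 1 does not contain that result. For power series on a compact set, case 1 raises $N^{1/3}$ to $N^{2/5}$ when $\delta_N=o(K^{-1/2})$. Its main use is for sieves whose envelope is infinite or unknown.

## 5 Implementation details

The theory applies to (1) without truncating the spectrum of the weighting matrix. The estimator depends on the basis only through its span, so the basis may be orthonormalized in the sample without making the sieve design-dependent. Knots placed at sample quantiles of $V$ fall under cases 2 and 3.

A GMM estimator with a fixed set of identifying instruments can serve as the initial estimator. Two-stage least squares on the whole sieve also qualifies if $h$ is linear, $K^2=O(N)$, the conditional variances of $\varepsilon$ and $\nabla h$ are bounded, and the sieve contains such a fixed set. Indeed, the projection onto the sieve has trace at most $K$. Splitting $\nabla h$ into its conditional mean and noise then shows that the score is $O_p(\sqrt N+K)$, while the Hessian dominates the one based on the fixed set.

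## 6 An example

Consider either simulation scenario of Ai and Shan. The variables $X$ and $U$ are independent standard normal, $\mathrm{logit}\,\mathrm{pr}(A=1\mid X,U)=-0.1+0.5X+0.5U$, and
$$Z=0.5+A+0.5X+U+\epsilon_1,\quad W=1-X+U+\epsilon_2,\quad Y=1+0.5A+0.5W+X+U+\epsilon_3.$$
Given $(X,U,A)$, the errors are independent centred normal variables. Their variances are either all one, or $1$, $(0.3+X^2)^{-1}$ and $(0.5+0.8X^2)^{-1}$. The bridge model is linear in $(1,W,A,X)$.

**Corollary 1.** *In this design, let the sieve consist of all polynomials in $(Z,A,X)$ of degree at most $d_N\to\infty$, with $K=o(\sqrt N/\log^2N)$. Then the conclusions of Theorem 1 hold. If also $d_N/\log N\to\infty$, the ratio of the estimated to the true variance of the moment $\varepsilon X^{d_N}$ tends to zero in probability.*

The estimator is therefore efficient in a range where its weighting matrix is inconsistent.

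## 7 Discussion

Efficiency of two-step GMM does not require a consistent weighting matrix. With an unrestricted fixed basis, the number of moments that can safely be used is $o(N^{2/5})$.

The sieves in Theorem 2 are constructed for the purpose. We do not claim that ordinary power series fail at $N^{2/5}$, and their exact threshold with unbounded covariates and skewed residuals is not determined here. The exponent $1/2$ in case 3 is the familiar limit set by a bias of order $K/N$ (Newey and Smith, 2004), and we make no sharpness claim for its logarithm. Our results also take $K$ to be nonrandom, so they do not cover rules that select it using the outcomes.

## Appendix A. Regularity conditions

**(A1)** $\Gamma$ and $\mathcal T\subset\mathbb R$ are compact and convex, with $\gamma_0$ and $\tau_0$ in their interiors. The matrix $\mathcal I$ is nonsingular. The initial estimator lies in $\Gamma\times\mathcal T$ and is $\sqrt N$-consistent.

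**(A2)** $h$ is four times continuously differentiable in $\gamma$. There is a function $\omega(V)\ge1$ with $E\omega^2<\infty$ such that, on $\Gamma\times\mathcal T$, the derivatives of $h$ of orders 1–4 and those of $\varepsilon(\gamma)\{\Delta(\gamma)-\tau\}$ of orders 0–3 are bounded in absolute value by $\sigma(V)\omega(V)\beta$.

**(A3)** $E\sup_\gamma\{\Delta(\gamma)^2+\|\nabla\Delta(\gamma)\|^2\}<\infty$.

**(A4)** There is a fixed finite vector $m_0(V)$ with $E(\sigma^2\|m_0\|^2)<\infty$ such that $E\{m_0\varepsilon(\gamma)\}=0$ only at $\gamma_0$, and $\mathrm{dist}_N(f)=o_p(1)$ for each of its components $f$. For linear $h$, one can take $m_0=m$.

# Supplement

## S1 Preliminaries

Constants $c,C>0$ do not depend on $N$, $K$ or the sieve. Unit $i$ is $(O_i,\beta_i)$, and $E_i$ denotes expectation given the design and all other units. We may assume $K^2\le N$. A *centred array* is a vector $\xi\in\mathbb R^N$ such that $\xi_i$ is a function of unit $i$ and the design, $E_i\xi_i=0$, and $|\xi_i|\le C\beta_i$.

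Assumption 2 gives $e_i\ne0$ almost surely and $E_ie_i^4\le C$. By the Paley–Zygmund inequality, $\mathrm{pr}(e^2\ge1/2\mid V)\ge c$. With $y=\beta/|e|$, splitting over the ranges $2^j\le\beta<2^{j+1}$ gives
$$\mathrm{pr}(y>t\mid V)\le\sum_{j\ge0}4^{-j}C2^{j+1}/t\le C'/t.\tag{S1}$$

**Standardization.** Put $u_i=\sigma(V_i)u_K(V_i)$, and divide the $i$th entry of every vector entering $\langle\cdot,\cdot\rangle$ by $\sigma(V_i)$. This leaves the estimators unchanged. Define
$$\mathcal S=\{(u_i^\top\alpha)_{i\le N}:\alpha\in\mathbb R^K\},\qquad D=\mathrm{diag}(e_i^2),\qquad H_{ij}=u_i^\top\Big(\sum_ke_k^2u_ku_k^\top\Big)^+u_j.$$
Write $\|x\|_H^2=x^\top Hx$, $\lambda=He$ and $J=\|e\|_H^2$. For $x\in\mathbb R^N$ and $s\in\mathcal S$, least squares algebra gives
$$\begin{gathered}\|x\|_H^2=\max_{s'\in\mathcal S}(2x^\top s'-s'^\top Ds'),\qquad HDs=s,\\ |x^\top s|\le\|x\|_H(s^\top Ds)^{1/2},\qquad\|Dx\|_H^2\le x^\top Dx.\end{gathered}\tag{S2}$$
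In particular, $s_i^2\le H_{ii}s^\top Ds$. Writing $\beta s$ for the coordinatewise product, we obtain
$$\|\beta s\|^2\le\Lambda\,s^\top Ds,\qquad \Lambda=\sum_i\beta_i^2H_{ii}.\tag{S3}$$

**Leaving one unit out.** In leave-one-out calculations we replace the Gram matrix by $Q=\kappa I+\sum_je_j^2u_ju_j^\top$, with $\kappa>0$. All bounds are uniform in $\kappa$. The resulting matrix $H$ converges to the original one as $\kappa\downarrow0$, so the bounds pass to the limit.

Let $Q_{-i}$ omit unit $i$, and set
$$l_i=u_i^\top Q_{-i}^{-1}u_i,\qquad a_i=u_i^\top Q_{-i}^{-1}\sum_{j\ne i}u_je_j,\qquad L=\{i:l_i>1\}.$$
Both $l_i$ and $a_i$ are constant under $E_i$. The Sherman–Morrison formula gives
$$H_{ii}=\frac{l_i}{1+l_ie_i^2},\qquad\lambda_i=\frac{a_i+l_ie_i}{1+l_ie_i^2},\qquad J-J_{-i}=1-\frac{(1-e_ia_i)^2}{1+l_ie_i^2}.\tag{S4}$$
Using such identities to avoid conditions on the design is familiar from regression; see Forster and Warmuth (2002).

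## S2 Intermediate lemmas

**Lemma S1.** *Let $(d_i,\xi_i)$ be functions of unit $i$ and the design, with $d_i\ge e_i^2$, $E_i\xi_i=0$, $E_i(d_i+\xi_i^2)\le C$ and $E_i(\xi_i^2/d_i)\le M$, where $M\ge1$. Define $H^d$, $l_i$ and $a_i$ as above with $(d_j,\xi_j)$ in place of $(e_j^2,e_j)$. Then*
$$E\Big\{\xi^\top H^d\xi+\sum_{l_i\le1}a_i^2+\sum_i(l_i\wedge1)\Big\}\le CMK.$$
*In particular, $EJ\le CK$ and $E|L|\le CK$.*

*Proof.* By Markov's inequality and the bound on $\mathrm{pr}(e^2\ge1/2\mid V)$, the event $1/2\le d_i\le C$ has conditional probability at least $c$. Hence $E_i\{l_id_i/(1+l_id_i)\}\ge c(l_i\wedge1)$. Since $\sum_id_iH^d_{ii}\le K$, it follows that $E\sum_i(l_i\wedge1)\le CK$.

Let $s=H^d\xi$, so that $s_i=(a_i+l_i\xi_i)/(1+l_id_i)$. Dropping the ridge penalty from the variational formula gives $\xi^\top H^d\xi\le\sum_i(2\xi_is_i-d_is_i^2)$. With $w_i=(1+l_id_i)^{-2}$,
$$2\xi_is_i-d_is_i^2=(1-w_i)\xi_i^2/d_i+2a_iw_i\xi_i-a_i^2w_id_i.$$
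The left side is at most $\xi_i^2/d_i$, and we use this bound when $l_i>1$.

When $l_i\le1$, use $1-w_i\le\min\{2l_id_i,(2l_id_i)^{1/2}\}$. This gives
$$E_i\{(1-w_i)\xi_i^2/d_i\}\le Cl_i,\qquad |E_iw_i\xi_i|=|E_i(1-w_i)\xi_i|\le C\sqrt{l_i}.$$
Also $E_iw_id_i\ge c$. In both cases, therefore,
$$E_i(2\xi_is_i-d_is_i^2)\le CM(l_i\wedge1)-ca_i^21(l_i\le1).$$
Sum over $i$. The last assertion is the case $d_i=e_i^2$, $\xi_i=e_i$, $M=1$. ∎

**Lemma S2.** *We have $\Lambda=O_p(K^2)$ and $\sum_{i\in L}y_i=O_p(K\log K)$. Every centred array satisfies $\|\xi\|_H=O_p(K)$.*

*Proof.* For $t\ge2$, (S1) and $E|L|\le CK$ give
$$\mathrm{pr}\Big(\max_Ly_i>tK\Big)\le\frac Ct,\quad E\sum_L(y_i\wedge tK)^2\le CtK^2,\quad E\sum_L(y_i\wedge tK)\le CK\log(tK).$$
Thus $\sum_Ly_i^2=O_p(K^2)$ and $\sum_Ly_i=O_p(K\log K)$. Since $H_{ii}\le\min(l_i,e_i^{-2})$ and $E\sum_{i\notin L}\beta_i^2l_i\le CK$, the bound on $\Lambda$ follows.

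Now take $d_i=e_i^2+\beta_i^2/K^2$. Then $E_i(\xi_i^2/d_i)\le CE_i(y_i\wedge K)^2\le CK$, so Lemma S1 gives $\xi^\top H^d\xi=O_p(K^2)$. By (S2) and (S3), $\|\xi\|_H^2\le(1+\Lambda/K^2)\,\xi^\top H^d\xi$. ∎

Let $\rho(x)=\min(x^2,|x|)$. The next lemma combines the offset symmetrization of Liang et al. (2015) with the splitting of Rademacher sums in Montgomery-Smith (1990).

**Lemma S3.** *For a centred array $\xi$ and a sufficiently large constant $C_1$,*
$$\sup_{s\in\mathcal S}\Big\{|\xi^\top s|-C_1\sum_i\rho(\beta_is_i)\Big\}=O_p(K).$$

*Proof.* Let $\varsigma$ be a vector of independent signs and $\mathcal X\subset\mathbb R^N$ a subspace of dimension at most $K$. Let $\bar\rho(x)$ equal $x^2$ for $|x|\le1$ and $2|x|-1$ otherwise. This function is convex, and $\rho\le\bar\rho\le2\rho$.

The set $\mathcal B_t=\{x\in\mathcal X:\sum\bar\rho(x_i)\le t\}$ is the unit ball of a norm on $\mathcal X$, so it has a $1/2$-net in that norm with at most $5^K$ points. For $x\in\mathcal B_t$, the coordinates with $|x_i|>1$ contribute at most $t$ to $\varsigma^\top x$. By Hoeffding's inequality, the others contribute more than $t$ with probability at most $e^{-t/2}$. Hence $\sup_{\mathcal B_t}\varsigma^\top x\le4t$ outside an event of probability $5^Ke^{-t/2}$.

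If $\sum\bar\rho(x_i)=t'>t$, then $(t/t')x\in\mathcal B_t$ by convexity. Outside the same event, therefore, $\varsigma^\top x\le4t+8\sum\rho(x_i)$ for all $x\in\mathcal X$. Integrating over $t$,
$$E\sup_{x\in\mathcal X}\Big\{\varsigma^\top x-8\sum_i\rho(x_i)\Big\}\le CK.\tag{S5}$$

Let $\xi'$ be an independent copy of $\xi$ given the design, and let $E'$ integrate over it. We have $\rho(a+b)\le2\rho(a)+2\rho(b)$ and $E'\rho(\xi_i's_i)\le C\rho(s_i)$. Thus $8E'\rho\{(\xi_i-\xi'_i)s_i\}\le C_1\rho(\beta_is_i)$. Jensen's inequality gives
$$\sup_s\Big\{\xi^\top s-C_1\sum\rho(\beta_is_i)\Big\}\le E'\sup_s\sum_i\big[(\xi_i-\xi_i')s_i-8\rho\{(\xi_i-\xi'_i)s_i\}\big].$$
Given the design, the differences $\xi_i-\xi_i'$ are independent and symmetric. Insert independent signs and apply (S5) conditionally. The left side is nonnegative and has expectation at most $CK$. Repeat with $-\xi$. ∎

Put $\eta_i=1(i\in L)\,|a_i|/\sqrt{l_i}$. The following lemma is the source of the exponent $2/5$. Its first step is a second-moment calculation of the kind used for deleted estimates by Rogers and Wagner (1978). Its second step resembles the influence bound of O'Donnell and Servedio (2007).

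**Lemma S4.** *For a fixed sieve, $E\sum_i\eta_i\le CK^{5/4}$.*

*Proof.* The vectors $g_i=e_iu_i$ are independent and identically distributed. Let $P_{ij}=g_i^\top Q^{-1}g_j$, so that $0\preceq P\preceq I$ and $P_{ii}=l_ie_i^2/(1+l_ie_i^2)$. Set $n=N-1$ and $T=\mathrm{tr}P=K-\kappa\,\mathrm{tr}Q^{-1}$. Let $T_-$ be the same trace without unit $N$, so that $T_-\le T\le K$.

*Step 1.* Let $r=E(P_{NN}\mid g_1,\dots,g_n)$. We show that
$$E(nr-T_-)^2\le3K.\tag{S6}$$
Let $P_1^-$ be the value of $P_{11}$ when unit 2 is deleted, and define $P_2^-$ symmetrically. Then $P_1^--P_{11}=P_{12}^2/(1-P_{22})\ge0$.

By exchangeability, $ET^2=E\sum_i P_{ii}^2+NnE(P_{11}P_{22})$. Hence $nE(P_{11}P_{22})\le K$ and
$$ET_-^2\le ET^2\le2K+n^2E(P_{11}P_{22}).$$
Also,
$$E(rT_-)=nE(P_1^-P_{22})=nE(P_{11}P_2^-),\qquad Er^2\le E(P_1^-P_2^-).$$
For the last inequality, deleting one of the $n$ conditioning units can only increase $r$, and the resulting variable has second moment $E(P_1^-P_2^-)$. Combining these relations,
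$$E(nr-T_-)^2\le2K+n^2E\frac{P_{12}^4}{(1-P_{11})(1-P_{22})}.$$
Since $I-P\succeq0$, the fraction is at most $P_{12}^2$. Finally, $n^2EP_{12}^2\le E\,\mathrm{tr}P^2\le K$.

*Step 2.* Let $F=\sqrt J$, $F_{-i}=\sqrt{J_{-i}}$ and $f_i=(F_{-i}-F)_+$. We show that
$$E\sum_iP_{ii}f_i\le CK.\tag{S7}$$
By (S4), $f_N\le|1-e_Na_N|$, and trivially $f_N\le F_{-N}$. Using the first bound when $N\notin L$ and the second otherwise, Lemma S1 and exchangeability give
$$Ef_N\le1+C\sqrt{K/N}+\{EJ_{-N}\,\mathrm{pr}(N\in L)\}^{1/2}\le C.$$
Next, since $T_-\le T$,
$$\begin{aligned}E\sum_iP_{ii}(F_{-i}-F)&=NE(rF_{-N})-E(TF)\\&\le E\{(Nr-T_-)F_{-N}\}+KEf_N\le CK.\end{aligned}$$
The last step uses (S6), $r\le1$ and $EJ_{-N}\le CK$. By (S4), $F\le F_{-i}+1$, so $f_i\le F_{-i}-F+1$. This proves (S7).

*Step 3.* If $i\in L$ and $e_i^2\ge1/2$, then $P_{ii}\ge1/3$. By (S4),
$$\eta_i\sqrt{P_{ii}}=\frac{|e_ia_i|}{(1+l_ie_i^2)^{1/2}}\le1+(1+J_{-i}-J)^{1/2}\le2+f_i+(2Ff_i)^{1/2}.$$
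Since $\eta_i$ is constant under $E_i$ and $\mathrm{pr}(e^2\ge1/2\mid V)\ge c$,
$$E\sum_i\eta_i\le CE\sum_iP_{ii}\{1+f_i+(Ff_i)^{1/2}\}\le CK+C\{E(TF)\}^{1/2}\Big(E\sum_iP_{ii}f_i\Big)^{1/2}.$$
Now use $E(TF)\le CK^{3/2}$ and (S7). ∎

**Lemma S5.** *Let $\Theta=K^{5/4}$ for a fixed sieve, $\Theta=K^{3/2}$ for a design-dependent sieve, and $\Theta=K\log K$ under conditional symmetry. Then $\|\beta\lambda\|=O_p(\Theta)$, and $\xi^\top\lambda=O_p(\Theta)$ for every centred array.*

*Proof.* The design-dependent case follows from $\|\beta\lambda\|^2\le\Lambda J$ and $|\xi^\top\lambda|\le\|\xi\|_H\sqrt J$.

Under symmetry, condition on the design and all $|e_j|$. Then $a_i$ is a sum with independent signs and has second moment at most $l_i$. Hence $E\sum_i\eta_i\le E|L|\le CK$. Together with Lemma S4, this gives $E\sum_i\eta_i\le C\Theta$ in both remaining cases.

For $i\notin L$, (S4) gives $\lambda_i^2\le2a_i^2+l_i/2$. Thus $E\sum_{i\notin L}\beta_i^2\lambda_i^2\le CK$ by Lemma S1. For $i\in L$,
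$$\beta_i|\lambda_i|\le\eta_i\frac{\beta_i\sqrt{l_i}}{1+l_ie_i^2}+y_i,$$
and Assumption 2 gives
$$E_i\frac{\beta_i\sqrt{l_i}}{1+l_ie_i^2}\le\sqrt{l_i}\int_0^1E_i\big[\beta_i1\{|e_i|\le(l_it)^{-1/2}\}\big]\,dt\le C.$$
With Lemma S2, we obtain $\sum_i\rho(\beta_i\lambda_i)=O_p(\Theta)$. The first claim follows from $\|x\|\le\{\sum\rho(x_i)\}^{1/2}+\sum\rho(x_i)$. The second follows from Lemma S3, since $\lambda\in\mathcal S$. ∎

Let $\check D$ and $\check H$ be defined with $\check e_i=\varepsilon_i(\check\gamma)/\sigma(V_i)$ in place of $e_i$.

**Lemma S6.** *Suppose $\omega_NK=o(\sqrt N)$. Uniformly in $x\in\mathbb R^N$,*
$$\|x\|_{\check H}=\{1+o_p(1)\}\|x\|_H,\qquad |x^\top(\check H-H)e|\le O_p(\omega_N\Theta/\sqrt N)\,\|x\|_H.$$

*Proof.* By (A1) and (A2), $|\check e_i-e_i|\le t\beta_i$ with $t=O_p(\omega_N/\sqrt N)$. For $s\in\mathcal S$, (S3) gives
$$|(s^\top\check Ds)^{1/2}-(s^\top Ds)^{1/2}|\le t\sqrt\Lambda\,(s^\top Ds)^{1/2}.$$
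Since $t\sqrt\Lambda=o_p(1)$, the first claim follows from (S2).

When $t\sqrt\Lambda<1$, we have $\check H-H=\check H(D-\check D)H$. Also $|e_i^2-\check e_i^2|\le t\beta_i(|e_i|+|\check e_i|)$. With $s=\check Hx$,
$$|s^\top(D-\check D)\lambda|\le t\|\beta\lambda\|\{(s^\top Ds)^{1/2}+(s^\top\check Ds)^{1/2}\}.$$
Use $s^\top\check Ds=\|x\|_{\check H}^2$ and Lemma S5. ∎

## S3 Proofs of main results

### S3.1 Proof of Theorem 1

In each case $\omega_N\Theta=o(\sqrt N)$, so Lemma S6 applies.

*Step 1: quantities at the true parameter.* Let $x_i=x(O_i)$ with $|x_i|\le\omega(V_i)\beta_i$, and put $\mu_i=E_ix_i$. Write $x=D\mu+\xi$. Then $\xi/\max_i\omega(V_i)$ is a centred array. Lemmas S2 and S5 give
$$\|\xi\|_H=o_p(\sqrt N),\qquad\xi^\top\lambda=o_p(\sqrt N).$$
Since $\|D\mu\|_H^2\le\mu^\top D\mu=O_p(N)$, we have
$$\|x\|_H=O_p(\sqrt N).\tag{S8}$$

Now let $x$ be $\partial_jh/\sigma$ or $e(\Delta-\tau_0)$, so that $\mu$ is $\sigma m_j$ or $\sigma R$. Let $s$ be the Euclidean projection of $\mu$ on $\mathcal S$. It depends only on the design, so Assumption 3 gives
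$$\|D(\mu-s)\|_H=O_p(\sqrt N\delta_N),\qquad(\mu-s)^\top e=O_p(\sqrt N\delta_N).$$
Because $HDs=s$,
$$x^\top He=s^\top e+\xi^\top\lambda+(\mu-s)^\top DHe.$$
In cases 1 and 2, the last term is $O_p(\sqrt{NK}\delta_N)$ by the Cauchy–Schwarz inequality. In case 3, its second moment given the design and all $|e_i|$ equals $\|D(\mu-s)\|_H^2$. It is therefore $o_p(\sqrt N)$ in every case.

Also $\|x-Ds\|_H=o_p(\sqrt N)$. For any two such columns $x$ and $\tilde x$, Lemma S6 and the law of large numbers now give
$$x^\top\check He=\mu^\top e+o_p(\sqrt N),\qquad N^{-1}x^\top\check H\tilde x\to_pE(\mu_1\tilde\mu_1).\tag{S9}$$

*Step 2: a preliminary rate.* Write $e(\gamma)=\varepsilon(\gamma)/\sigma$. By the definition of $\hat\gamma$,
$$\|e(\hat\gamma)\|_{\check H}\le\|e\|_{\check H}=O_p(\sqrt K).\tag{S10}$$
For each component $f$ of $m$ or $m_0$, let $s_f$ be the projection of $(\sigma(V_i)f(V_i))_i$ on $\mathcal S$. By (S2) and (S10), $N^{-1}s_f^\top e(\hat\gamma)=O_p(\sqrt{K/N})$. Also $N^{-1}s_f^\top e=O_p(N^{-1/2})$.

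By the Cauchy–Schwarz inequality and the uniform law of large numbers, $N^{-1}s_f^\top e(\gamma)$ and its gradient converge uniformly to $E\{f\varepsilon(\gamma)\}$ and its gradient. Condition (A4) gives consistency of $\hat\gamma$. The mean value theorem and the nonsingularity of $\mathcal I$ then give $\hat\gamma-\gamma_0=O_p(\sqrt{K/N})$.

*Step 3: linearization.* By (S2) and (S3), all vectors with $|x_i|\le\omega(V_i)\beta_i$ satisfy
$$\|x\|_H^2\le\Lambda\sum_i\omega(V_i)^2=O_p(K^2N).$$
We use this bound for Taylor remainders and (S8) for Taylor coefficients at the true parameter. Let $B(\gamma)$ have columns $b_j(\gamma)=\partial_jh(\gamma)/\sigma$, and let $x_0=e(\Delta-\tau_0)$. Expansions with third-order remainders give
$$\|b_j(\hat\gamma)-b_j\|_H+\|\check x-x_0\|_H=O_p\{\sqrt K+K\sqrt N(K/N)^{3/2}\}=O_p(\sqrt K).\tag{S11}$$
An expansion with a fourth-order remainder gives
$$\|e(\hat\gamma)-e+B(\gamma_0)(\hat\gamma-\gamma_0)\|_H=O_p\{K/\sqrt N+K\sqrt N(K/N)^2\}=o_p(1).\tag{S12}$$

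With probability tending to one, $b_j(\hat\gamma)^\top\check He(\hat\gamma)=0$ for every $j$. By (S10) and (S11), $b_j^\top\check He(\hat\gamma)=O_p(K)=o_p(\sqrt N)$. Substituting (S12) and using (S9) gives the expansion of $\hat\gamma$.

The same relations give
$$N^{-1}\check x^\top\check He(\hat\gamma)=N^{-1}\sum_iR(V_i)\varepsilon_i-E(R\nabla h)^\top(\hat\gamma-\gamma_0)+o_p(N^{-1/2}).$$
Insert this in (1) and expand $N^{-1}\sum_i\Delta_i(\hat\gamma)$ using (A3). This gives the expansion of $\hat\tau$.

Finally, (S9) and (S11) give $\hat{\mathcal I}\to_p\mathcal I$, $\hat c\to_pc_0:=E(\nabla\Delta+R\nabla h)$, and
$$\hat v_\tau\to_p\mathrm{var}(\Delta)-E(\sigma^2R^2)+c_0^\top\mathcal I^{-1}c_0.$$
The limit equals $v_\tau$, because $\Delta-\tau_0-R\varepsilon$ is uncorrelated with $R\varepsilon$ and with $\psi_1$. ∎

### S3.2 Proof of Theorem 2

**The distribution.** Let $\varepsilon$ be bounded, with mean zero, variance one and a bounded density that is bounded below near zero. We also require $E\{\varepsilon/(1+\varepsilon^2)\}\ne0$. The law with masses $4/5$ and $1/5$ at $-1/2$ and $2$ gives this expectation the value $-6/25$. A suitable law is obtained by smoothing it slightly, mixing in a small uniform component on $[-1,1]$, and rescaling.

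Take $\varepsilon$, a uniform variable $X$, a random sign $\nu$, and Bernoulli$(1/2)$ variables $U$ and $U'$, all independent. Given these, let $A$ be Bernoulli with mean $(1+U)/3$. Set
$$Z=\max(U,U'),\qquad W=U+\nu,\qquad Y(a)=a+W+\varepsilon,\qquad h=\gamma(A+W).$$
The independence conditions in Assumption 1 are immediate. Completeness holds because $Z=0$ forces $U=0$, while $U=1$ has positive probability given $Z=1$.

Here $\gamma_0=\tau_0=1$, $\sigma=1$, $R=0$, $m=A+E(U\mid Z,A)$ and $\psi_2=m\varepsilon/\mathcal I$. We may take $\beta$ and $\omega$ constant. Write $b=A+W$ and consider two strata:

- On $\Omega=\{A=0,Z=0\}$, of probability $1/6$, we have $m=0$ and $b=\nu$.
- On $\Omega'=\{A=1,Z=0\}$, of probability $1/12$, we have $m=1$ and $b=1+\nu$.

All subsets of these strata below are defined through $X$.

**A reduction.** Each sieve will consist of $m1(V\notin\Xi)$ and functions vanishing outside a set $\Xi$, where $E\{m^21(V\in\Xi)\}\to0$. The matrices $H$ and $\check H$ are then block diagonal.

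Let $b^\circ_i=b_i1(V_i\in\Xi)$. The decomposition leading to (S8) gives $\|b^\circ\|_H=o_p(\sqrt N)$. The block outside $\Xi$ has a single instrument. The law of large numbers and Lemma S6 therefore give
$$b^\top\check Hb=N\{\mathcal I+o_p(1)\},\qquad b^\top\check He=\sum_im(V_i)e_i+b^{\circ\top}\lambda+o_p(\sqrt N+\Theta).$$
With probability tending to one, $\hat\gamma-1$ is the ratio of the second quantity to the first. Also $\check x=(\check\gamma-\check\tau)\check e$ and $\|\check e\|_{\check H}^2\le N$, so (S10) gives $\hat\tau-\hat\gamma=O_p(\sqrt K/N)$. Hence
$$\mathcal R_N=\{\mathcal I^{-1}+o_p(1)\}N^{-1/2}b^{\circ\top}\lambda+o_p(1+\Theta/\sqrt N).\tag{S13}$$

**A block of skewed moments.** This block uses the skewness bias of optimal weighting (Altonji and Segal, 1996). Let $k\to\infty$ and $n_0/\log N\to\infty$. Take disjoint sets $C_r$ and $C'_r$, for $r\le k$, with probabilities $q/N$ and $n_0/N$. Put
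$$\phi_r=1_{C_r}+n_0^{-1/2}1_{C_r'},\qquad S_r=\sum_i\phi_r(V_i)e_i,\qquad Q_r=\sum_i\phi_r(V_i)^2e_i^2.$$
We claim that, for a small fixed $q>0$,
$$\mathrm{pr}\Big(\min_rQ_r\ge\tfrac12\Big)\to1,\qquad\frac1k\sum_r\frac{S_r}{Q_r}\to_p\chi\ne0.\tag{S14}$$

The first statement follows from Bernstein's inequality on each $C_r'$. For the second, the variables $S_r/(Q_r\vee\frac12)$ are exchangeable and have bounded fourth moments. By the Poisson and central limit theorems, any two converge jointly to independent copies of
$$\frac{\sum_{i\le\Pi}\varepsilon_i+\mathcal N}{1+\sum_{i\le\Pi}\varepsilon_i^2},$$
where $\Pi$ is Poisson with mean $q$, $\mathcal N$ is standard normal, and all variables are independent. The variance of their average thus tends to zero. Its mean tends to $\chi=qE\{\varepsilon/(1+\varepsilon^2)\}+O(q^2)$, which is nonzero for small $q$.

**Part 3.** Take $k=K-1$ and $n_0=N\delta_N^2/k\ge cN^{1/5}$. Place the sets $C_r$ and $C_r'$ in $\Omega'$, let $\Xi$ be their union, and use the functions $\phi_r$. Since $\mathrm{pr}(V\in\Xi)=O(\delta_N^2)$, Assumption 3 holds.

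Each sum $\sum_i\phi_r(V_i)b_i$ has mean $\sqrt{n_0}+q$ and bounded variance. By (S14),
$$b^{\circ\top}\lambda=\sqrt{n_0}\sum_rS_r/Q_r+O_p(k)=\{\chi+o_p(1)\}\sqrt{Nk}\,\delta_N.$$
Now apply (S13).

**Parts 1 and 2: the sieve.** Take $\Xi=\Omega$, $k=\lfloor K/2\rfloor$ and $n_0=N/(50k)$. In $\Omega$, choose the sets $C_r$ and $C_r'$, a set $\Omega_0$ of probability $1/50$, and a set $\Omega_1$, all disjoint. The set $\Omega_1$ differs between the two parts:

- In part 1, $\Omega_1$ has probability $k/N$. Put $j_0=\sqrt k$.
- In part 2, $\Omega_1$ consists of the first $k-3$ design points in a further disjoint set $\Omega_2\subset\Omega$ of probability $1/50$, or all of them if there are fewer. Put $j_0=1$.

Since $X$ is continuous, there is a function $G(V)\in\mathbb R^k$ that is standard normal conditionally on $\Omega_0$, and conditionally on $\Omega_1$ in part 1 or $\Omega_2$ in part 2. Set
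$$M_0=k/\sqrt{j_0},\qquad w(v)=G(v)\{N^{-1/2}1_{\Omega_0}(v)+M_01_{\Omega_1}(v)\},$$
and fix $z\in\mathbb R^k$ with $\|z\|^2=k/j_0$. On $\Omega$, use the functions
$$\alpha^\top w+\sum_r\theta_r\phi_r\qquad\text{subject to}\qquad z^\top\alpha+k^{-1/2}\sum_r\theta_r=0.\tag{S15}$$
The whole sieve has dimension $2k\le K$ and contains $m$.

Let $k-j$ be the number of observations in $\Omega_1$. Let $\mathcal E$ be the event that $3j_0\le j\le4j_0$ and some observation in $\Omega_1$ has $|e_i|\le1/k$. Denote the first such index by $*$. The binomial central limit theorem and the lower bound on the density give $\liminf\mathrm{pr}(\mathcal E)>0$.

We work conditionally on $\mathcal E$, which preserves $O_p$ bounds. Both $\mathcal E$ and $*$ are determined by set memberships and residuals. Given these, the vectors $G_i=G(V_i)$ in $\Omega_0\cup\Omega_1$ remain independent and standard normal.

**Parts 1 and 2: the Gaussian block.** Write $w_i=w(V_i)$ and put
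$$S_G=\sum_{i\ne*}e_iw_i,\qquad Q_G=\sum_{i\ne*}e_i^2w_iw_i^\top.$$
The contribution of $\Omega_0$ to $Q_G$ differs from $I/50$ by $O_p(k/\sqrt N)=o_p(1)$ in Frobenius norm.

Let $\mathbf G$ have the $k-j-1$ rows $G_i^\top$ with $V_i\in\Omega_1$ and $i\ne*$. Each diagonal entry of $(\mathbf G\mathbf G^\top)^{-1}$ is the reciprocal of a $\chi^2_{j+2}$ variable, so it has mean $1/j$. Truncation as in Lemma S2 gives $\sum_{V_i\in\Omega_1}e_i^{-2}=O_p(k^2)$. Consequently, with probability tending to one,
$$\mathrm{tr}\,Q_G^{-1}\le C(j+1)+M_0^{-2}\sum_{V_i\in\Omega_1,\,i\ne*}e_i^{-2}\{(\mathbf G\mathbf G^\top)^{-1}\}_{ii}=O_p(j_0).\tag{S16}$$
By considering the null space of $\mathbf G$, we also see that $Q_G$ has at least $j+1$ eigenvalues below one, with probability tending to one.

The law of $Q_G$ is invariant under orthogonal conjugation. To find the laws of $z^\top Q_G^{-1}z$ and $\|Q_G^{-1}z\|$, we may therefore give $z$ an independent uniform direction. The squared projection of a uniform unit vector on a subspace of dimension $j+1$ has reciprocal $O_p(k/j_0)$. Together with (S16), this gives
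$$z^\top Q_G^{-1}z=O_p(1),\qquad\|Q_G^{-1}z\|^{-1}=O_p(1).\tag{S17}$$

**Parts 1 and 2: one large coordinate of $\lambda$.** Without unit $*$, the maximization in (S2) for $x=e$ on this block is that of
$$2\alpha^\top S_G-\alpha^\top Q_G\alpha+\sum_r(2\theta_rS_r-\theta_r^2Q_r)$$
under the constraint in (S15). A Lagrange multiplier gives $\hat\alpha=\alpha_1-t_0Q_G^{-1}z$, where $\alpha_1$ is linear in $S_G$ and
$$t_0=\frac{k^{-1/2}\sum_rS_r/Q_r}{z^\top Q_G^{-1}z+k^{-1}\sum_rQ_r^{-1}}.$$
Replacing every $G_i$ by $-G_i$ preserves the distribution, leaves $Q_G$ and $t_0$ unchanged, and reverses $\alpha_1$. Thus $\|\hat\alpha\|\ge|t_0|\,\|Q_G^{-1}z\|$ with probability at least $1/2-o(1)$. By (S14) and (S17), there is $c>0$ such that $\|\hat\alpha\|\ge c\sqrt k$ with probability at least $2/5$ for large $N$.

Apply (S4) with $\kappa=0$. We have $a_*=M_0G_*^\top\hat\alpha$, where $G_*$ is independent of $(\hat\alpha,Q_G)$. Removing the constraint can only increase $l_*$, so (S16) gives
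$$l_*\le M_0^2G_*^\top Q_G^{-1}G_*=O_p(k^2).$$
Since $|e_*|\le1/k$, we have $l_*e_*^2=O_p(1)$ and $l_*e_*=O_p(k)=o_p(M_0\sqrt k)$. For a sufficiently small $c>0$, with conditional probability at least $1/3$,
$$|\lambda_*|=\frac{|a_*+l_*e_*|}{1+l_*e_*^2}\ge cM_0\sqrt k=c\,k^{3/2}j_0^{-1/2}.$$
The right side is $ck^{5/4}$ in part 1 and $ck^{3/2}$ in part 2.

Finally, $b^{\circ\top}\lambda=\sum_{V_i\in\Omega}\nu_i\lambda_i$, and the signs $\nu_i$ are independent of the design and the residuals. Conditioning on everything except $\nu_*$ shows that $|b^{\circ\top}\lambda|\ge|\lambda_*|$ with probability at least $1/2$. Since $\Theta/\sqrt N$ is bounded away from zero, (S13) completes the proof. ∎

### S3.3 Proof of Corollary 1

The bridge function is $1.5W+0.5A+2X$, so $\varepsilon=\epsilon_3-\epsilon_2$ and $c/(1+X^2)\le\sigma^2\le C$. The variable $e$ is standard normal and independent of $(V,U)$. We can write $\epsilon_2$ as a combination of $e$ and a further independent standard normal variable $e'$, with coefficients that are bounded functions of $X$.

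Let $u_0=(Z-0.5-A-0.5X)/2$. The log-likelihood of the treatment is $1/2$-Lipschitz in $U$. The density of $U$ given $V$ is therefore at most $C\exp\{-(u-u_0)^2+|u-u_0|/2\}$. Hence Assumption 2 and (A2) hold with
$$\beta=1+e^2+|e'|+|U-u_0|,\qquad\omega=C(1+|X|+|Z|)^2,\qquad\omega_N=\log N.$$

The matrix $\mathcal I$ is nonsingular because $E(U\mid V)$ is strictly increasing in $Z$. Conditions (A3) and (A4) hold because $h$ is linear and $\Delta(\gamma)$ is nonrandom. The measure $\sigma^2dP$ has exponential moments, so polynomials are dense in its $L^2$ space and Assumption 3 holds. Case 3 of Theorem 1 now applies.

For the last assertion, $\max_iX_i^2\le3\log N$ with probability tending to one. The estimated variance of $\varepsilon X^{d_N}$ is therefore $O_p\{(3\log N)^{d_N}\}$. Integrating over $\sqrt{d_N}\le X\le\sqrt{d_N}+1$ shows that the true variance is at least $(cd_N)^{d_N}$. The ratio tends to zero. ∎
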